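\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}

\title{Tight Average-case Complexity of Quantum Linear System Solvers\\ on Random Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case query complexity of the quantum linear system problem is $\Theta(\kappa\sqrt s\log(1/\epsilon))$, where $\kappa$ is the condition number, $s$ the sparsity and $\epsilon$ the error. The known proofs of the lower bound hide a computation in a specially built matrix, and leave open whether typical matrices are easier. We show that the same cost is necessary for matrices with independent random signs.
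Take a complex shift of a randomly signed random regular graph on $N$ vertices, with a uniform right-hand side and with $s\ge4$ fixed or $s=\Omega(\log N)$. Any algorithm making $o(\kappa\sqrt s\log(1/\epsilon))$ queries fails on almost every instance, provided that $1\ll\kappa\le N^{1/3-\Omega(1)}$ and $N^{-O(1)}\le\epsilon\le1/2$. The same holds on \emph{every} regular sparsity pattern with $s=\Omega(\log N)$, with $s$ in place of $N$ in the last two conditions.
For dense $N\times N$ sign matrices, any real right-hand side and a sufficiently small constant error, the average-case complexity is $\Theta(N^{3/2})=\Theta(\kappa\sqrt s)$.
The main tool is a bound, valid on every graph, on the correlation between the output of a quantum algorithm and sums over self-avoiding paths.
\end{abstract}

\section{Introduction}

A worst-case lower bound shows that an algorithm cannot be improved on all inputs at once. It does not show that hard inputs are ever encountered. This distinction matters for the quantum linear system (QLS) problem, which asks for an $\epsilon$-approximation of the state $\ket x\propto A^{-1}\ket b$ for an $N\times N$ matrix $A$ of condition number $\kappa$ and sparsity $s$. Solvers are benchmarked on random matrices~\cite{CDAB}, but their optimality is proved on matrices that encode quantum circuits.

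The worst case is now understood. After the algorithm of Harrow, Hassidim and Lloyd~\cite{HHL}, the dependence on $\kappa$ and $\epsilon$ was brought down to $O(\kappa\log(1/\epsilon))$~\cite{Costa}. Mori, Kikuchi, Benedetti and Rosenkranz~\cite{Mori} took up the role of sparsity. They gave an $\Omega(\kappa\sqrt s)$ bound at constant error and asked for a bound in all three parameters. Patel~\cite{Patel}, Bravo-Prieto, Harrow and Kothari~\cite{BHK}, and Berry, Rawat, Simon and Low~\cite{BRSL} proved $\Omega(\kappa\sqrt s\log(1/\epsilon))$, and the last two works gave matching algorithms. Each of these lower bounds uses a clock register that steps through a parity of search problems. The factor $\sqrt s$ is the cost of finding a planted item. In the instances of Ref.~\cite{Mori}, for example, only $O(1)$ of the $s$ listed entries of a row are non-zero. Such proofs say nothing about a matrix with no clock and $s$ entries of comparable size in each row.

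We show that the worst-case cost is also the typical cost in two basic ensembles.
The first is $A=zI-H$, where $H$ is the normalized adjacency matrix of a regular graph with independent random signs, $z$ is a complex number near the bulk of the spectrum, and $\ket b$ is uniform. The graph is known to the algorithm. With $o(\kappa\sqrt s\log(1/\epsilon))$ queries, only a vanishing fraction of these systems can be solved (Theorem~\ref{thm:sparse} and Corollary~\ref{cor:tight}). For a random graph, of fixed degree at least three or of degree $\Omega(\log N)$, this holds when $1\ll\kappa\le N^{1/3-\Omega(1)}$ and $N^{-O(1)}\le\epsilon\le1/2$. This range includes polylogarithmic $\kappa$, where exponential speedups are sought. For an arbitrary regular graph of degree $\Omega(\log N)$, such as a periodic band or a hypercube, the result holds with $s$ in place of $N$ in these two conditions.
The second ensemble consists of all $N\times N$ matrices with entries $\pm1$, where $s=N$ and typically $\kappa=\Theta(N)$. For any real $\ket b$, solving any fixed fraction of these systems to a sufficiently small constant error takes $\Theta(N^{3/2})$ queries (Theorem~\ref{thm:dense}).

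We are not aware of earlier tight bounds on the number of entry queries for such ensembles. Somma and Suba\c{s}\i~\cite{SS} study typical instances, but count the preparations of $\ket b$ needed to verify a solution. Childs~\cite{Childs} uses random matrices in a lower bound for matrix-vector queries and classical output. General tools for distributional quantum query complexity are developed in Ref.~\cite{BE}.

Neither of our proofs reduces from a Boolean problem. For the first ensemble we expand the solution over self-avoiding paths, in the spirit of Refs.~\cite{Sodin,Massoulie}. We then show that $T$ queries only reach paths of length $O(T/\sqrt s)$. This shows how sparsity can enter a polynomial-degree argument, a difficulty raised at the end of Ref.~\cite{Mori}. The proof evaluates the algorithm on operators, as in the completely bounded polynomial method~\cite{ABP,EG}. Our operators are fermionic. The use of fermions to remove closed loops and to count forests comes from statistical mechanics~\cite{McKane,PS,CJSSS}. For the second ensemble we extend Shi's influence bound~\cite{Shi} to the response of the output state along an input-dependent direction, and compare this with the response of the true solution.

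Section~\ref{sec:prelim} fixes the model and collects general lemmas. Sections~\ref{sec:sparse} and~\ref{sec:dense} treat the two ensembles, and Section~\ref{sec:discussion} discusses the hypotheses. Two standard probabilistic estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\nm\cdot$ for the Euclidean and spectral norms and $\nm\cdot_F$ for the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line, and they are absolute unless stated otherwise.

The input is a uniformly random $\sigma\in\{\pm1\}^E$ for a finite set $E$. A vector- or matrix-valued function of $\sigma$ has a Fourier expansion $F=\sum_{S\subseteq E}\hat F(S)\sigma_S$, where $\sigma_S=\prod_{e\in S}\sigma_e$. We set $\nm F_{L^2}^2=\E\nm F_F^2$. If $\sigma^e$ denotes $\sigma$ with coordinate $e$ flipped, we define
\begin{equation}
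\Delta_eF=F(\sigma^e)-F(\sigma),\qquad \partial_eF=-\tfrac12\sigma_e\Delta_eF=\sum_{S\ni e}\hat F(S)\sigma_{S\setminus e}.
\end{equation}
Thus $\sum_e\nm{\partial_eF}_{L^2}^2=\sum_S|S|\,\nm{\hat F(S)}_F^2$.

\begin{problem}[QLS]\label{prob:qls}
Let $\ket x=A^{-1}\ket b/\nm{A^{-1}\ket b}$. An algorithm \emph{solves} this instance to error $\epsilon$ if it raises a flag with probability at least $1/2$, and its output $\rho'$ conditioned on the flag is within trace distance $\epsilon$ of $\ketbra xx$.
\end{problem}

This is the convention of Ref.~\cite{BHK}. It is weaker than the requirement in Ref.~\cite{Mori}, so our lower bounds apply to both. We write $\rho$ for the unconditioned output. On a solved instance, $\rho\succeq\rho'/2$.

In the sparse access model, one oracle lists the non-zero positions of each row or column and another returns the entries. In our ensembles, the positions and $\ket b$ are known, and each entry depends on at most one sign $\sigma_e$. A call to either oracle can therefore be simulated with at most two queries of the following kind.

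\begin{definition}[Query algorithm]\label{def:alg}
A query is the unitary $\mathcal O_\sigma=\Pi_0+\sum_{e\in E}\sigma_e\Pi_e$, where $\Pi_0$ and the $\Pi_e$ are orthogonal projectors that sum to $I$. A $T$-query algorithm prepares $\psi(\sigma)=U_T\mathcal O_\sigma\cdots U_1\mathcal O_\sigma U_0\ket0$, with unitaries $U_t$ independent of $\sigma$. Its output $\rho(\sigma)$ is the reduced state on a register $\mathbb C^N$.
\end{definition}

The Fourier degrees of $\psi$ and $\rho$ are at most $T$ and $2T$~\cite{Beals}. Our upper bounds all come from the following result.

\begin{lemma}[Worst-case algorithm {\cite[Theorem 4]{BHK}}]\label{lem:upper}
Given $\Lambda_1,\Lambda_2$ and $\epsilon\le1/2$, there is an algorithm with $O(\Lambda_1\Lambda_2\sqrt s\log(1/\epsilon))$ queries that solves to error $\epsilon$ every $s$-sparse instance with $\nm A\le\Lambda_1$ and $\nm{A^{-1}}\le\Lambda_2$.
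\end{lemma}

The next two lemmas are used in Section~\ref{sec:sparse}. The operators in them need not be normal.

\begin{lemma}[Operator substitution]\label{lem:subst}
Let $\rho$ be the output of a $T$-query algorithm. Let $\mu_e$ $(e\in E)$ and $B_{vv'}$ $(v,v'\in[N])$ be mutually commuting operators with $\nm{\mu_e}\le\theta$, and put $B=\sum_{v,v'}\ketbra v{v'}\otimes B_{vv'}$. Then
\begin{equation}\label{eq:subst}
\Big\lVert\sum_{S,v,v'}\bra{v'}\hat\rho(S)\ket v\,B_{vv'}\prod_{e\in S}\mu_e\Big\rVert\le\nm B\,\e^{4\theta T}.
\end{equation}
\end{lemma}

\begin{proof}
Add one qubit for each $e$, and define
\begin{equation}
\Sigma_e=I\otimes X_e+\mu_e\otimes J_e,\qquad
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\end{equation}
Since $J^2=0$ and $XJ+JX=0$, we have $\Sigma_e^2=I$. The $\Sigma_e$ commute with each other and with every $B_{vv'}$, and $\nm{\Sigma_e}\le1+2\theta$.

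Write $\bra{v'}\rho\ket v=\bra\psi(\ketbra v{v'}\otimes I)\ket\psi$ as a product with $2T$ factors $\mathcal O_\sigma$. Replace each of these factors by $\Pi_0\otimes I+\sum_e\Pi_e\otimes\Sigma_e$, taking no adjoints, and replace the middle factor by $B$. The resulting operator has norm at most $\nm B(1+2\theta)^{2T}$. The $\Sigma_e$ obey the same relations as the $\sigma_e$, so this operator equals
$\sum_{S,v,v'}\bra{v'}\hat\rho(S)\ket vB_{vv'}\prod_{e\in S}\Sigma_e$.
Taking the all-zero matrix element on the added qubits gives Eq.~\eqref{eq:subst}.
\end{proof}

\begin{lemma}[Gram determinants]\label{lem:gram}
There are commuting operators $\Gamma(h)$, $h\in\mathbb R^N$, and a unit vector $\ket{\rm vac}$ such that $\nm{\Gamma(h)}\le4\nm h^2$ and
$\bra{\rm vac}\Gamma(h_1)\cdots\Gamma(h_k)\ket{\rm vac}=\det[h_i\cdot h_j]_{i,j=1}^k$.
\end{lemma}

\begin{proof}
This is a standard fermionic construction. Take $2N$ modes with annihilation operators $\mathsf c_u,\mathsf f_u$ and vacuum $\ket{\rm vac}$. Put
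$\phi(h)=\sum_uh_u(\mathsf c_u+\mathsf f_u^\dag)$ and $\bar\phi(h)=\sum_uh_u(\mathsf c_u^\dag-\mathsf f_u)$.
These operators have norm at most $2\nm h$, and any two of them anticommute. Hence the operators $\Gamma(h)=\phi(h)\bar\phi(h)$ commute, and
$\prod_i\Gamma(h_i)=\phi(h_k)\cdots\phi(h_1)\bar\phi(h_1)\cdots\bar\phi(h_k)$.
The $\mathsf f$ terms vanish in the vacuum expectation. What remains is $\nm{h_1\wedge\dots\wedge h_k}^2$, which is the Gram determinant.
\end{proof}

The last lemma is used in Section~\ref{sec:dense}. Its proof is a hybrid argument~\cite{BBBV}. The direction $V$ may depend on the whole input.

\begin{lemma}[Directional sensitivity]\label{lem:sens}
Let $\rho$ be the output of a $T$-query algorithm. For every function $V:\{\pm1\}^E\to[-1,1]^E$,
\begin{equation}
\E\Big\lVert\sum_eV_e\,\partial_e\rho\Big\rVert_F\le4T,\qquad \E\sum_e\nm{\partial_e\rho}_F^2\le2T.
\end{equation}
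\end{lemma}

\begin{proof}
The second bound holds because $\rho$ has degree at most $2T$ and $\nm\rho_F\le1$. For the first, let $\psi_t$ be the state after $U_t$. Put $V'_e=-\sigma_eV_e$ and $\Psi_t=\sum_eV'_e\Delta_e\psi_t$. We have
\begin{equation}
\Delta_e\psi_{t+1}=U_{t+1}\big(\mathcal O_\sigma\Delta_e\psi_t-2\sigma_e\Pi_e\psi_t(\sigma^e)\big).
\end{equation}
The vectors $\Pi_e\psi_t(\sigma^e)$ are mutually orthogonal, and $\sum_e\E\nm{\Pi_e\psi_t(\sigma^e)}^2=\sum_e\E\nm{\Pi_e\psi_t(\sigma)}^2\le1$. Therefore $\nm{\Psi_{t+1}}_{L^2}\le\nm{\Psi_t}_{L^2}+2$, and $\nm{\Psi_T}_{L^2}\le2T$. Next,
\begin{equation}
2\sum_eV_e\partial_e(\psi\psi^\dag)=\Psi_T\psi^\dag+\psi\Psi_T^\dag+\sum_eV'_e(\Delta_e\psi)(\Delta_e\psi)^\dag .
\end{equation}
Since $\E\sum_e\nm{\Delta_e\psi}^2\le4T$, the expected trace norm of the right side is at most $8T$. The trace norm does not increase under a partial trace, and it dominates the Frobenius norm.
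\end{proof}

\section{Lower bound for random sparse systems}\label{sec:sparse}

Here we prove the bound in all three parameters for the following ensemble.

\begin{definition}[Signed regular graphs]\label{def:ens}
Let $G=([N],E)$ be a simple $d$-regular graph with $d\ge3$, and put $q=d-1$. Let $z\in\mathbb C$ satisfy $|\mathrm{Re}\,z|\le1$ and $0<\eta:=\mathrm{Im}\,z\le\e^{-10}$. Define
\begin{equation}
H=\frac1{\sqrt q}\sum_{e=\{u,v\}\in E}\sigma_e\big(\ketbra uv+\ketbra vu\big),\qquad A=zI-H,\qquad \ket b=\frac{\mathbf 1}{\sqrt N},
\end{equation}
where $\mathbf 1$ is the all-ones vector. The sparsity is $s=d+1$. In the \emph{fixed-pattern} ensemble, $G$ is arbitrary and we set $n=d$. In the \emph{random-pattern} ensemble, $G$ is a uniformly random $d$-regular graph and we set $n=N$. In both cases the algorithm may depend on $G$ and $z$.
\end{definition}

\begin{theorem}[Average-case lower bound]\label{thm:sparse}
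Let $\delta=(\eta^3n)^{-1/4}$. In either ensemble, every $T$-query algorithm has the following properties.
\begin{enumerate}
\item[(a)] Its mean fidelity satisfies $\E\bra x\rho\ket x\le C(\eta T/\sqrt d+\eta+\delta)$.
\item[(b)] If $0<\epsilon\le\e^{-8}$ and $T\le c\,\eta^{-1}\sqrt d\,\log(1/\epsilon)$, the fraction of instances that it solves to error $\epsilon$ is at most $C(\epsilon+\delta/\epsilon)$.
\end{enumerate}
\end{theorem}

The parameter $1/\eta$ plays the role of the condition number, so the bound is tight.

\begin{corollary}[Tight average-case complexity]\label{cor:tight}
Consider either ensemble with $d=\Omega(\log N)$, or the random-pattern ensemble with fixed $d\ge3$. Fix $\tau>0$, and let $\eta\to0$ with $\eta^{-1}\le n^{1/3-\tau}$ and $n^{-1/\tau}\le\epsilon\le1/2$. Then:
\begin{enumerate}
\item[(a)] $\kappa=\Theta(1/\eta)$ in probability, meaning that $\kappa\eta$ and its inverse are bounded in probability;
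\item[(b)] $O(\eta^{-1}\sqrt s\log(1/\epsilon))$ queries suffice to solve a $1-o(1)$ fraction of instances to error $\epsilon$;
\item[(c)] with $o(\eta^{-1}\sqrt s\log(1/\epsilon))$ queries, only an $o(1)$ fraction can be solved to error $\epsilon$.
\end{enumerate}
\end{corollary}

We fix $G$ and introduce some notation. A \emph{walk} $\omega=(v_0,\dots,v_k)$ of length $|\omega|=k\ge0$ is always non-backtracking, that is, $v_{i+1}\ne v_{i-1}$. Its \emph{children} are its one-step extensions. If $k\ge1$, its \emph{parent} is $(v_0,\dots,v_{k-1})$. A \emph{path} is a walk with distinct vertices, and $\pi\perp\pi'$ means that $\pi,\pi'$ are vertex-disjoint paths. Define
\begin{equation}
a_\omega=\sigma_{v_0v_1}\cdots\sigma_{v_{k-1}v_k}\ket{v_k},\qquad
Y_{kl}=\sum_{\substack{\pi\perp\pi'\\|\pi|=k,\ |\pi'|=l}}a_\pi a_{\pi'}^\dag .
\end{equation}
A path is determined by its last vertex and its edge set. Hence the $a_\pi$ are orthonormal in $L^2$, and so are the $a_\pi a_{\pi'}^\dag$ with $\pi\perp\pi'$.

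The central estimate is the following. Its right side does not depend on the degree of $G$, although the number of paths grows rapidly with the degree.

\begin{lemma}[Correlation with paths]\label{lem:paths}
For every $T$-query algorithm, all $k,l\ge0$ and all $\theta>0$,
\begin{equation}
\big|\E\,\Tr[\rho\,Y_{kl}]\big|\le64N\,\theta^{-k-l}\,\e^{256\,\theta T}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_u,\xi'_u$ $(u\in[N])$ be independent and uniform on the unit circle, and let $|\lambda|=|\lambda'|=\theta$. For $e=\{u,u'\}$ put
$g_e=(1+\xi_u)\bar\xi_{u'}+(1+\xi_{u'})\bar\xi_u$, and define $g'_e$ in the same way from $\xi'$. Set
\begin{equation}
\mu_e=(\lambda g_e+\lambda'g'_e)\,\Gamma(\ket u-\ket{u'}),\qquad
B_{vv'}=(1+\xi_v)(1+\xi'_{v'})\,\Gamma(\ket v)\Gamma(\ket{v'}).
\end{equation}
These operators commute, and $\nm{\mu_e}\le64\theta$. The operator $B$ is a column times a row, each of norm at most $8\sqrt N$, so $\nm B\le64N$. We apply Lemma~\ref{lem:subst}, take the vacuum expectation and average over the phases. This gives
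\begin{equation}\label{eq:gen}
\Big|\sum_{S,v,v'}\bra{v'}\hat\rho(S)\ket v\,D_{S,v,v'}\;
\E_{\xi,\xi'}\Big[(1+\xi_v)(1+\xi'_{v'})\prod_{e\in S}(\lambda g_e+\lambda'g'_e)\Big]\Big|\le64N\e^{256\theta T}.
\end{equation}
Here $D_{S,v,v'}$ is the Gram determinant of $\ket v$, $\ket{v'}$ and the vectors $\ket u-\ket{u'}$ for $\{u,u'\}\in S$. By linear dependence, it vanishes unless $S$ is a forest in which $v$ and $v'$ lie in different components. If $S$ consists of two disjoint paths ending at $v$ and $v'$, the vectors form a triangular system with diagonal $\pm1$, so $D_{S,v,v'}=1$.

We claim that for any forest $S_1$,
\begin{equation}\label{eq:flow}
\E_\xi\Big[(1+\xi_v)\prod_{e\in S_1}g_e\Big]=
\begin{cases}1&\text{if $S_1$ is the edge set of a path ending at $v$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Expanding the product amounts to orienting each edge, with a factor $1+\xi$ at its tail and $\bar\xi$ at its head. Let $i_u$ be the in-degree of $u$, and let $o_u$ be its out-degree, increased by one if $u=v$. The vertex $u$ contributes $\E[(1+\xi_u)^{o_u}\bar\xi_u^{\,i_u}]=\binom{o_u}{i_u}$. A non-zero term therefore has $o_u\ge i_u$ for all $u$. Since $\sum_u(o_u-i_u)=1$, the orientation is a unit flow from some vertex $u_0$ to $v$ that uses every edge of $S_1$. In a forest, the only unit flow from $u_0$ to $v$ runs along the path joining them. So $S_1$ is that path, the orientation is unique, and all the binomial coefficients equal one. This proves Eq.~\eqref{eq:flow}, including the case $S_1=\emptyset$.

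Now expand the product in Eq.~\eqref{eq:gen} over partitions $S=S_1\sqcup S_2$, and apply Eq.~\eqref{eq:flow} to both parts. The surviving terms are exactly the pairs $\pi\perp\pi'$ ending at $v,v'$, each with weight $\lambda^{|\pi|}\lambda'^{|\pi'|}$. The sum in Eq.~\eqref{eq:gen} is thus the polynomial $\sum_{k,l}\lambda^k\lambda'^l\,\E\,\Tr[\rho Y_{kl}]$. Cauchy's estimate for its coefficients finishes the proof.
\end{proof}

We next express the solution in terms of paths. Write $z=m+1/m$ with $r:=|m|<1$. The condition $|\mathrm{Re}\,z|\le1$ gives $|\cos\arg m|\le1/2$, and hence $\eta\le1/r-r\le1.2\eta$. In particular, $\eta/2\le1-r^2\le1.2\eta$ and $r^2\ge\e^{-1.2\eta}$. Put
\begin{equation}
w_\omega=(m/\sqrt q)^{|\omega|},\qquad Z=\sum_\omega|w_\omega|^2=N\Big(1+\frac dq\,\frac{r^2}{1-r^2}\Big)=\Theta(N/\eta).
\end{equation}
A \emph{random walk} will mean a walk drawn with probability $|w_\omega|^2/Z$. For integers $k\ge0$, its length satisfies
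\begin{equation}\label{eq:len}
\Pr[|\omega|=k]\le2\eta\,r^{2k},\qquad \Pr[|\omega|\ge k]\ge r^{2k}\ge\e^{-1.2\eta k}.
\end{equation}
We write $\av f$ for the mean of $f(|\omega|)$. Let $p_G$ be the probability that two independent random walks fail to be vertex-disjoint paths, and let $\delta_G=(p_G/\eta)^{1/4}$. Appendix~\ref{app:collision} shows that in both ensembles
\begin{equation}\label{eq:collision}
\E_G\,p_G\le C/(\eta^2n),\qquad\text{and hence}\qquad\E_G\,\delta_G\le C\delta .
\end{equation}

For $\nu\ge1$, a \emph{profile of weight $\nu$} is a function $\varphi:\{0,1,\dots\}\to[0,1]$ of the form $\varphi(k)=\sum_i\nu_it_i^k$, with $t_i\in[\e^{-\eta},1]$ and $\sum_i|\nu_i|\le\nu$. Define
\begin{equation}
y_\varphi=\frac1{\sqrt Z}\sum_{\text{paths }\pi}\varphi(|\pi|)\,w_\pi a_\pi,\qquad
Y_\varphi=\frac1Z\sum_{k,l}\varphi(k)\varphi(l)\frac{m^k\bar m^l}{q^{(k+l)/2}}\,Y_{kl}.
\end{equation}
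We write $y_1$ for the vector with the constant profile $\varphi=1$.

\begin{lemma}[Path expansion of the solution]\label{lem:exp}
Suppose that $\delta_G\le1$. For every profile $\varphi$ of weight $\nu$, and a suitable choice of the global phase of $x$,
\begin{align}
\E\nm{Y_\varphi-y_\varphi y_\varphi^\dag}_F&\le C\nu\delta_G^2,\label{eq:rank}\\
\E\big|\nm{y_\varphi}^2-\av{\varphi^2}\big|&\le C\nu\delta_G,\label{eq:conc}\\
\E\nm{x-y_1}&\le C\delta_G.\label{eq:sol}
\end{align}
\end{lemma}

\begin{proof}
Fix $t\in[\e^{-\eta},1]$, and put
\[
m_t=tm,\qquad w^{(t)}_\omega=t^{|\omega|}w_\omega,\qquad A_t=(m_t+1/m_t)I-H,\qquad \zeta_t=1/m_t-m_t/q .
\]
Then $0<|\zeta_t|\le2$. Also $\nm{A_t^{-1}}\le1/\eta$, because $\mathrm{Im}(m_t+1/m_t)\ge\eta$.

Let $\mathcal Q$ be a set of paths that is closed under taking parents. Let $\partial\mathcal Q$ consist of the walks outside $\mathcal Q$ that have length zero or have their parent in $\mathcal Q$. The vector $\sqrt q\,Ha_\omega$ is the sum of $a_{\omega'}$ over the parent and the children $\omega'$ of $\omega$. Collecting coefficients gives
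\begin{equation}\label{eq:res}
A_t\sum_{\pi\in\mathcal Q}w^{(t)}_\pi a_\pi=\zeta_t\mathbf 1+\sum_{\omega\in\mathcal Q\cup\partial\mathcal Q}\alpha_\omega a_\omega,\qquad
\alpha_\omega=\begin{cases}
m_tw^{(t)}_\omega\beta_\omega/q&\omega\in\mathcal Q,\\
-w^{(t)}_\omega/m_t&\omega\in\partial\mathcal Q,\ |\omega|\ge1,\\
-\zeta_t&\omega\in\partial\mathcal Q,\ |\omega|=0,
\end{cases}
\end{equation}
where $\beta_\omega\le d$ is the number of children of $\omega$ outside $\mathcal Q$. For $\omega\in\mathcal Q$, the quantity $|\alpha_\omega|^2$ is at most $d/q$ times the sum of $|w_{\omega'}|^2$ over those children. A walk $\omega\in\partial\mathcal Q$ and all its extensions have total squared weight at least $|w_\omega|^2/(1-r^2)$. These families of extensions are disjoint and lie outside $\mathcal Q$. Therefore
\begin{equation}\label{eq:alpha}
\sum_\omega|\alpha_\omega|^2\le C\sum_{\omega\in\partial\mathcal Q}|w_\omega|^2\le C\eta Z\Pr[\omega\notin\mathcal Q].
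\end{equation}

For each path $\pi'$, apply this to the set $\mathcal Q_{\pi'}$ of paths disjoint from $\pi'$. Multiply Eq.~\eqref{eq:res} on the right by $Z^{-1}\varphi(|\pi'|)\bar w_{\pi'}a_{\pi'}^\dag$, and sum over $\pi'$. With
\[
x^{(t)}=\frac{\zeta_t}{\sqrt Z}A_t^{-1}\mathbf 1,\qquad
Y^{(t)}=\frac1Z\sum_{\pi\perp\pi'}w^{(t)}_\pi\,\varphi(|\pi'|)\,\bar w_{\pi'}\,a_\pi a_{\pi'}^\dag,
\]
this expresses $A_t(Y^{(t)}-x^{(t)}y_\varphi^\dag)$ as a combination of the functions $a_\omega a_{\pi'}^\dag$ with $\omega\in\mathcal Q_{\pi'}\cup\partial\mathcal Q_{\pi'}$. By Eq.~\eqref{eq:alpha}, the squared moduli of the coefficients sum to at most $C\eta p_G$.

Each orthonormal basis function $\sigma_S\ketbra v{v'}$ arises from at most four such pairs $(\omega,\pi')$. At most one of them has $|\omega|=0$. In the others, no edge is repeated, and $S$ consists of two disjoint paths together with the last edge of $\omega$. So $v$ has degree at most three in $S$. Once the last edge is chosen, the two paths are determined by their last vertices. It follows that
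\begin{equation}\label{eq:two}
\nm{Y^{(t)}-x^{(t)}y_\varphi^\dag}_{L^2}\le C\eta^{-1}\sqrt{\eta p_G}=C\delta_G^2 .
\end{equation}
Let $y^{(t)}$ be the vector with profile $t^k$. The same argument without $\pi'$, with $\mathcal Q$ the set of all paths, gives
\begin{equation}\label{eq:one}
\nm{y^{(t)}-x^{(t)}}_{L^2}\le C\delta_G^2 .
\end{equation}
Since $\nm{y_\varphi}_{L^2}\le1$, Eqs.~\eqref{eq:two} and~\eqref{eq:one} imply $\E\nm{Y^{(t)}-y^{(t)}y_\varphi^\dag}_F\le C\delta_G^2$. Summing over $t=t_i$ with coefficients $\nu_i$ proves Eq.~\eqref{eq:rank}.

Put $h=\av{\varphi^2}\le1$. By orthonormality, $\E\nm{Y_\varphi}_F^2\le h^2$ and $\E\nm{y_\varphi}^2\ge h-p_G$. With Eq.~\eqref{eq:rank} this gives $\E\nm{Y_\varphi}_F\ge h-C\nu\delta_G^2$, so
\[
\E(\nm{Y_\varphi}_F-h)^2\le2h\,(h-\E\nm{Y_\varphi}_F)\le C\nu\delta_G^2 .
\]
A second use of Eq.~\eqref{eq:rank} proves Eq.~\eqref{eq:conc}. Finally, choose $x=x^{(1)}/\nm{x^{(1)}}$. Then $\nm{x-y_1}\le|1-\nm{y_1}^2|+2\nm{x^{(1)}-y_1}$, and Eq.~\eqref{eq:sol} follows from Eqs.~\eqref{eq:conc} and~\eqref{eq:one}.
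\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Eq.~\eqref{eq:collision}, it suffices to prove both parts for a fixed $G$ with $\delta_G$ in place of $\delta$. We may assume $\delta_G\le1$, since otherwise both are trivial.

Let $\varphi$ be a non-decreasing profile of weight $\nu$, and put $K=256\,\e^3T/\sqrt q$. We split $Y_\varphi$ according to whether $k+l<K$. By orthonormality, the part with $k+l<K$ has $L^2$ norm at most $\av{\varphi^21_{k<K}}$. This also bounds its expected trace against $\rho$, because $\nm\rho_F\le1$. For $k+l\ge K$, Lemma~\ref{lem:paths} with $\theta=\e^3/\sqrt q$ gives
\[
q^{-(k+l)/2}\,\big|\E\,\Tr[\rho Y_{kl}]\big|\le64N\e^{K-3(k+l)}\le64N\e^{-2(k+l)} .
\]
We now use $\varphi(k)\varphi(l)\le\varphi(k+l)^2$, the bound $N/Z\le C\eta$ and Eq.~\eqref{eq:rank}. They yield
\begin{equation}\label{eq:master}
\E\,y_\varphi^\dag\rho\,y_\varphi\le\av{\varphi^21_{k<K}}+C\eta\sup_{k\ge0}\varphi(k)^2\e^{-k}+C\nu\delta_G .
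\end{equation}

For part (a), take $\varphi=1$. By Eq.~\eqref{eq:len}, the first term of Eq.~\eqref{eq:master} is at most $2\eta(K+1)$. The claim follows from Eq.~\eqref{eq:sol} and the inequality $\bra x\rho\ket x\le2y_1^\dag\rho y_1+2\nm{x-y_1}$.

For part (b), we use a profile that suppresses short paths. Put
\begin{equation}
j=\lfloor\tfrac18\log(1/\epsilon)\rfloor,\qquad \varphi(k)=(1-\e^{-\eta k/j})^j,\qquad\gamma=\e^{-2j}.
\end{equation}
Then $j\ge1$ and $\e^{-16j}\le\epsilon\le\e^{-8j}$. By the binomial theorem, $\varphi$ is a profile of weight $2^j$. It satisfies $\varphi(k)\le(\eta k/j)^j$. If the constant $c$ in the theorem is small enough, then $\eta K/j\le\e^{-10}$. Moreover, $\sup_k(\eta k/j)^{2j}\e^{-k}\le\eta^{2j}\le\e^{-20j}$. So Eq.~\eqref{eq:master} becomes
\begin{equation}\label{eq:small}
\E\,y_\varphi^\dag\rho\,y_\varphi\le C(\e^{-20j}+2^j\delta_G).
\end{equation}

The true solution has a much larger overlap with $y_\varphi$. By Eq.~\eqref{eq:len},
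\[
\av\varphi\ge(1-\e^{-1})^j\Pr\big[|\omega|\ge\lceil j/\eta\rceil\big]\ge\gamma .
\]
Applying Eq.~\eqref{eq:conc} to the profiles $(1\pm\varphi)/2$ and subtracting gives $\E|\mathrm{Re}\,y_1^\dag y_\varphi-\av\varphi|\le C2^j\delta_G$. We combine this with Eqs.~\eqref{eq:conc}, \eqref{eq:sol} and~\eqref{eq:small} and Markov's inequality. The four bounds
\begin{equation}\label{eq:good}
\nm{y_\varphi}\le2,\qquad\mathrm{Re}\,y_1^\dag y_\varphi\ge\frac{3\gamma}4,\qquad\nm{x-y_1}\le\frac\gamma8,\qquad y_\varphi^\dag\rho\,y_\varphi\le\frac{\gamma^2}{16}
\end{equation}
then hold together, except with probability $C(\e^{-16j}+2^j\e^{4j}\delta_G)\le C(\epsilon+\delta_G/\epsilon)$.

An instance that satisfies Eq.~\eqref{eq:good} is not solved. Indeed, the first three bounds give $|x^\dag y_\varphi|^2\ge\gamma^2/4$. If the flag has probability at least $1/2$, the last bound gives $y_\varphi^\dag\rho'y_\varphi\le\gamma^2/8$. The trace distance between $\rho'$ and $\ketbra xx$ is then at least $\gamma^2/32>\e^{-8j}\ge\epsilon$.
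\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
We have $\nm H\le C$ with probability $1-o(1)$, where $C$ may depend on the constant in $d=\Omega(\log N)$. For $d=\Omega(\log N)$, this follows from the bound $O(\sqrt d+\sqrt{\log N})$ on the norm of a random signing of any $d$-regular graph~\cite{BvH}. For fixed $d$, a random signing of a random $d$-regular graph has norm at most $2\sqrt{d-1}+o(1)$ with high probability~\cite{MOP}. Since $\nm{A^{-1}}\le1/\eta$ always holds, we get $\kappa=O(1/\eta)$. Lemma~\ref{lem:upper} then gives (b).

Note that $\delta\le n^{-3\tau/4}\to0$, and that an instance solved to error $1/2$ has fidelity at least $1/4$. For fixed $t>0$, Lemma~\ref{lem:upper} solves all instances with $\nm H\le C$ and $\nm{A^{-1}}\le t/\eta$ to error $1/2$, using $O(t\sqrt d/\eta)$ queries. By Theorem~\ref{thm:sparse}(a), these instances form a fraction $O(t)+o(1)$. As $\nm A\ge1$, this completes (a).

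For (c), we may pass to a subsequence on which $\epsilon$ is either bounded below or tends to zero. In the first case, apply Theorem~\ref{thm:sparse}(a). In the second, apply Theorem~\ref{thm:sparse}(b) with the larger error $\epsilon'=\max\{\epsilon,\sqrt\delta\}$. It satisfies $\log(1/\epsilon')=\Omega(\log(1/\epsilon))$ and $\epsilon'+\delta/\epsilon'\to0$.
\end{proof}

\section{Lower bound for random dense systems}\label{sec:dense}

Here $A$ is uniform in $\{\pm1\}^{N\times N}$, so $E=[N]^2$ and $\sigma=A$. There is no shift, and the condition number is of order $N$, well beyond the range of Section~\ref{sec:sparse}. Singular matrices count as unsolved.

\begin{theorem}[Tight bound for sign matrices]\label{thm:dense}
For every $\alpha\in(0,1)$ there are $\epsilon,c,C>0$ such that the following holds for all large $N$ and every unit vector $b\in\mathbb R^N$. An algorithm with at most $cN^{3/2}$ queries solves at most an $\alpha$ fraction of the matrices $A\in\{\pm1\}^{N\times N}$ to error $\epsilon$. Conversely, $CN^{3/2}$ queries suffice to solve a $1-\alpha$ fraction to error $\epsilon$.
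\end{theorem}

For $v\in\mathbb R^N$, let $\tilde v$ be obtained by clipping each coordinate to $[-N^{-1/2},N^{-1/2}]$. The map $v\mapsto\tilde v$ is $1$-Lipschitz, and $\nm{\tilde v}\le1$. Appendix~\ref{app:rmt} derives the next lemma from known results.

\begin{lemma}[Typical sign matrices]\label{lem:rmt}
For every $\alpha>0$ there are $\Lambda\ge1$ and $c_0>0$ such that, for large $N$ and any unit $b\in\mathbb R^N$, the following hold with probability at least $1-\alpha/2$.
\begin{enumerate}
\item[(i)] $A$ is invertible and $\nm A\le3\sqrt N$. The matrix $R=A^{-1}/\sqrt N$ has $\nm R_F\le\Lambda$, and its second largest singular value is at least $1/\Lambda$.
\item[(ii)] Every unit vector $v$ with $\nm{(I-bb^\tp)Av}<\sqrt N/4$ or $\nm{A^\tp v}<\sqrt N/4$ satisfies $v\cdot\tilde v\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Call $A$ \emph{typical} if it satisfies Lemma~\ref{lem:rmt}. Typical matrices have $\kappa=\Theta(N)$, so Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, we find a direction $V$ in which the solution has sensitivity $N^{3/2}$, and compare it with Lemma~\ref{lem:sens}. Constants in this proof may depend on $\alpha$, but not on $\epsilon$.

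We first repeat the $T$-query algorithm $\lceil\log_2(1/\epsilon)\rceil$ times and keep the first flagged output, if there is one. This uses $T'=T\lceil\log_2(1/\epsilon)\rceil$ queries. With $P=xx^\tp$, the new output satisfies $\nm{P-\rho}_F\le4\epsilon$ on every solved instance.

\emph{The direction.} Let $g\in\mathbb R^N$ be a standard Gaussian vector independent of $A$. Define
\begin{gather}
Q=(I-P)R,\qquad y=Q^\tp Qg,\qquad V_{ij}=N\tilde y_i\tilde x_j\in[-1,1],\\
u=-(x\cdot\tilde x)\,Q\tilde y,\qquad M=ux^\tp+xu^\tp,\qquad\chi=\min\{1,\max\{0,2-\nm R_F/\Lambda\}\}.
\end{gather}
For singular $A$, set $P,V,M,\chi$ to zero. Whenever $\chi>0$, we have $\nm R_F\le2\Lambda$ and $\nm M_F\le C$.

We claim that
\begin{equation}\label{eq:signal}
\E_g\nm M_F^2\ge c\qquad\text{for every typical }A.
\end{equation}
Since $Ax$ is proportional to $b$, property (ii) gives $x\cdot\tilde x\ge c_0$. Since $Q$ is a rank-one perturbation of $R$, property (i) gives $\nm Q\ge1/\Lambda$. Hence, with probability at least $1/3$ over $g$, we have both $\nm y\ge1/(2\Lambda^2)$ and $\nm{Qg}\le2\Lambda$. In that case $A^\tp y=Qg/\sqrt N$ has norm $O(N^{-1/2})$, so (ii) applies to $y/\nm y$. As $y\cdot\tilde y=\sum_i\min\{y_i^2,|y_i|/\sqrt N\}$, we obtain $y\cdot\tilde y\ge c_0/(4\Lambda^4)$. But $y\cdot\tilde y=Qg\cdot Q\tilde y\le2\Lambda\nm{Q\tilde y}$, so $\nm u\ge c$. Finally $u\perp x$, so $\nm M_F^2=2\nm u^2$. This proves Eq.~\eqref{eq:signal}.

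\emph{Single flips.} Suppose that $\chi>0$. For $e=(i,j)$, put
\begin{equation}
\tau_e=\sqrt N\Big(|R_{ji}|+\nm{R\ket i}\,\nm{R^\tp\ket j}+\nm{R\ket i}\,|x_j|\Big).
\end{equation}
Then $\sum_e\tau_e^2\le3N(2\nm R_F^2+\nm R_F^4)\le CN$. Flipping $e$ adds $h=-2A_{ij}$ to that entry. If $\tau_e\le1/8$, the Sherman--Morrison formula gives the new values
\begin{equation}
R'=R-\frac{h\sqrt N\,R\ketbra ijR}{1+h\sqrt NR_{ji}},\qquad x'\propto x-\frac{h\sqrt N\,x_j}{1+h\sqrt NR_{ji}}\,R\ket i ,
\end{equation}
with a positive constant of proportionality. So $R,x,P,Q$ and $\chi$ change by $O(\tau_e)$, with matrices measured in the Frobenius norm. Normalizing $x'$ gives
\begin{equation}\label{eq:dP}
\partial_eP=-\sqrt N\,x_j\big(Q\ket ix^\tp+x\bra iQ^\tp\big)+O(\tau_e^2).
\end{equation}
If $\tau_e>1/8$, then Eq.~\eqref{eq:dP} and the bound $\nm{\partial_eP}_F=O(\tau_e)$ hold trivially, because $\nm{\partial_eP}_F\le1$. Summing over $e$, we find that whenever $\chi>0$,
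\begin{equation}\label{eq:response}
\sum_eV_e\partial_eP=N^{3/2}M+O(N),\qquad\sum_e\nm{\partial_eP}_F^2=O(N).
\end{equation}

\emph{Summation by parts.} Put $W_e=\chi V_eM$. The collection $W=(W_e)_e$ is the tensor $N\chi\,\tilde y\otimes\tilde x\otimes M$, whose Euclidean norm is always $O(N)$. If $\chi(A)>0$, then $\E_g\nm{\Delta_fW}^2=O(N^2\tau_f^2)$ for each entry $f$. For $\tau_f>1/8$ this is trivial. Otherwise it follows from the single-flip bounds and from $\E_g\nm{\Delta_f\tilde y}^2\le\nm{\Delta_f(Q^\tp Q)}_F^2$. The quantity $\nm{\Delta_fW}$ is the same before and after flipping $f$, and it vanishes if $\chi=0$ at both matrices. Consequently
$\E\nm W^2+\E\sum_f\nm{\partial_fW}^2=O(N^3)$.

Let $F(A)$ be a Hermitian matrix with $\nm F_F\le1$, and let $\av{\cdot,\cdot}$ be the Frobenius inner product. For fixed $g$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\E_A\sum_e\av{W_e,\partial_eF}=\sum_S\Big\langle\sum_{e\in S}\hat W_e(S\setminus e),\hat F(S)\Big\rangle
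\le\Big(\sum_S(|S|+1)\nm{\hat W(S)}^2\Big)^{1/2}.
\]
This is the usual divergence estimate of discrete Malliavin calculus~\cite{Privault}. Averaging over $g$ yields
\begin{equation}\label{eq:ibp}
\E\sum_e\av{W_e,\partial_eF}\le CN^{3/2}.
\end{equation}

\emph{Comparison with the algorithm.} We choose $F=\Phi(D)$, where
\[
D=P-\rho,\qquad\Phi(D)=D\big/\sqrt{(4\epsilon)^2+\nm D_F^2}.
\]
The derivative $\Phi'(D)$ is a positive semidefinite map of norm at most $1/(4\epsilon)$. Its eigenvalues are at least $1/(12\epsilon)$ when $\nm D_F\le4\epsilon$. The second derivative of $\Phi$ is $O(\epsilon^{-2})$ everywhere, so
$\partial_eF=\Phi'(D)\partial_eD+O(\epsilon^{-2}\nm{\partial_eD}_F^2)$.
We use Eq.~\eqref{eq:response} for $P$, and Lemma~\ref{lem:sens} for $\rho$ at each fixed $g$. This gives
\begin{equation}
\E\sum_e\av{W_e,\partial_eF}\ge N^{3/2}\,\E\big[\chi\av{M,\Phi'(D)M}\big]-C\epsilon^{-2}(N+T').
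\end{equation}
The quantity in square brackets is non-negative. If $A$ is typical and solved, then $\chi=1$, and by Eq.~\eqref{eq:signal} its mean over $g$ is at least $c/\epsilon$. Comparing with Eq.~\eqref{eq:ibp}, we conclude that
\begin{equation}
\Pr[A\text{ is typical and solved}]\le C\Big(\epsilon+\frac{N+T'}{\epsilon N^{3/2}}\Big).
\end{equation}
Choose $\epsilon$ so that $C\epsilon\le\alpha/4$. The other term is at most $\alpha/4$ when $T/N^{3/2}$ is below a small constant and $N$ is large. Atypical matrices add at most $\alpha/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the ranges covered here, the cost $\kappa\sqrt s\log(1/\epsilon)$ needs no planted computation. For the sparse ensemble, each factor has a direct meaning. The solution is a superposition over paths of length about $\kappa$. Accuracy $\epsilon$ requires paths that are longer by a factor $\log(1/\epsilon)$. Each step of a path costs $\sqrt s$ queries, because it is a coherent sum over about $s$ neighbors.

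Some hypothesis on $\ket b$ is necessary in Theorem~\ref{thm:sparse}. Suppose that $\ket b=\ket v$ and that $G$ has girth greater than $2L+2$, where $L=\lceil C\eta^{-1}\log(1/(\eta\epsilon))\rceil$. The calculation in Eq.~\eqref{eq:res} shows that the paths of length at most $L$ starting at $v$ approximate the solution to error $\epsilon$. These paths have distinct last vertices, so their superposition can be prepared with $L$ queries. The factor $\sqrt s$ disappears.

Some upper limit on $\kappa$ is also necessary, since $O(Ns)$ queries reveal the whole matrix. We do not expect the exponent $1/3$ to be the true limit. It arises only from the approximation of the solution in Lemma~\ref{lem:exp}, while Lemma~\ref{lem:paths} holds for paths of every length.

We have not determined the dependence on $\epsilon$ for unshifted dense matrices. Our results also do not cover positive-definite ensembles, such as discretized elliptic equations with random coefficients. It would be interesting to know whether typical instances are easier than the worst case there.

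\appendix

\section{Collision probability of the walks}\label{app:collision}

We prove Eq.~\eqref{eq:collision}. By Eq.~\eqref{eq:len}, $\E(|\omega|+1)^2=O(\eta^{-2})$. Given its length, a random walk starts at a uniform vertex and takes uniform non-backtracking steps. By regularity, each of its vertices is uniform on $[N]$. So two independent walks meet with probability $O(1/(\eta^2N))$.

It remains to bound the probability that a single walk is not a path. Condition on its first $j$ steps forming a given path $F=(v_0,\dots,v_j)$. Put $v=v_j$, and fix $u=v_i$ with $i\le j-2$. It suffices to show that the next vertex is $u$ with probability $O(1/n)$, because summing over $i$ and $j$ then gives $O(1/(\eta^2n))$.

On any graph this probability is at most $1/q$. That settles the fixed-pattern ensemble, and also the random-pattern ensemble when $d+1>N/24$.

In the remaining case we use a standard switching argument. Under our conditioning, $G$ is uniform among the $d$-regular graphs that contain $F$. Take such a graph that also contains the edge $uv$. Choose an ordered edge $(a,a')$ outside $F$ such that $a$ is neither $v$ nor a neighbor of $v$, and $a'$ is neither $u$ nor a neighbor of $u$. There are at least
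\[
dN-2N-2d(d+1)\ge dN/4
\]
choices. Replacing $uv$ and $aa'$ by $va$ and $ua'$ gives a simple $d$-regular graph that contains $F$. Each graph arises from at most $d^2$ such replacements. Hence $uv$ is an edge with conditional probability at most $4d/N$, and the walk moves to $u$ with probability at most $4d/(qN)\le6/N$.

The second bound in Eq.~\eqref{eq:collision} follows from the first by Jensen's inequality.

\section{Proof of Lemma~\ref{lem:rmt}}\label{app:rmt}

Let $s_1\ge\dots\ge s_N$ be the singular values of $A$. It is standard that $s_1\le3\sqrt N$ with probability $1-o(1)$. We use three further published facts.
\begin{enumerate}
\item[(F1)] $\Pr[s_N\le t/\sqrt N]\le Ct+\e^{-cN}$ for all $t\ge0$~\cite{RV08}.
\item[(F2)] The distance from a random sign vector in $\mathbb R^N$ to the span of $N-3$ independent ones is less than $t$ with probability at most $Ct^3+\e^{-cN}$~\cite{RV09}.
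\item[(F3)] $\sqrt N\,s_{N-1}$ is bounded in probability. For Gaussian matrices this is due to Szarek~\cite{Szarek}. It transfers to sign matrices by Ref.~\cite[Theorem 6.2]{TV}, which states that any fixed number of the smallest singular values, scaled by $\sqrt N$, have asymptotically the same joint law in the two ensembles.
\end{enumerate}

For (i), the bound on the second singular value of $R$ is (F3). To bound $\nm R_F$, let $B$ consist of the first $N-2$ rows of $A$. Let $\ell_i$ be the distance from row $i$ of $B$ to the span of its other rows. By (F2), $\E\min\{\ell_i^{-2},N\}=O(1)$, and with probability $1-o(1)$ we have $\ell_i^{-2}\le N$ for all $i$. Interlacing of singular values gives
\begin{equation}
\nm{A^{-1}}_F^2\le2s_N^{-2}+\Tr\big[(BB^\tp)^{-1}\big]=2s_N^{-2}+\sum_i\ell_i^{-2}.
\end{equation}
By (F1) and Markov's inequality, the right side divided by $N$ is bounded in probability. This proves (i) for a large enough $\Lambda$.

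For (ii), we follow the argument for compressible vectors in Ref.~\cite{RV08}. Fix a unit vector $v$. The coordinates of $Av$ are independent and subgaussian, with mean zero and variance one. By the Bernstein and Hoeffding inequalities, $\nm{Av}^2\ge N/2$ and $|b\cdot Av|^2\le N/4$, except with probability $\e^{-\Omega(N)}$. In that case $\nm{(I-bb^\tp)Av}\ge\sqrt N/2$. The same bound holds for $\nm{A^\tp v}$.

Call a unit vector \emph{sparse} if it has at most $\beta N$ non-zero coordinates. For a small absolute constant $\beta>0$, we can take a union bound over a $1/24$-net of the sparse unit vectors. Since $\nm A\le3\sqrt N$, both norms are then at least $\sqrt N/4$ for every vector within distance $1/24$ of a sparse unit vector.

Now let $v$ be as in (ii), so that it is farther than $1/24$ from every sparse unit vector. At most $\beta N$ of its coordinates exceed $1/\sqrt{\beta N}$ in absolute value. The remaining coordinates must therefore have Euclidean norm at least $1/48$. Each of them satisfies $v_j\tilde v_j\ge\sqrt\beta\,v_j^2$. Hence $v\cdot\tilde v\ge\sqrt\beta/48^2=:c_0$. \qed

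\end{document}
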